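\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lmax}{\ell^{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{plain}
\title{Burstiness Bounds for Equal-Period Flows with Chosen Phases and Fixed Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Periodic flows are much less bursty with independent phases than with synchronized ones. We ask how much more is gained by choosing the phases, given that the single phase of a flow must suit every link of its route. Our flows have a common period and reach their links after arbitrary, fixed delays. If packets have equal size and each flow crosses at most two links, some phases give a burstiness of at most six packets on every link, whatever the number of flows. With three links per flow, no such constant exists: in some networks with $n$ flows per link, every choice of phases leaves a burstiness of at least $(\frac12-o(1))\ln n/\ln\ln n$ packets on some link. With at most $h$ links per flow and arbitrary packet sizes, a deterministic algorithm achieves $O(h\log n)$ packets of maximum size. This becomes $O(h\log(h/\eps))$, independently of $n$, if the token rate is $1+\eps$ times the mean rate. For fixed $h\geq3$, the upper and lower bounds differ by a doubly logarithmic factor. If phases must lie in prescribed windows that balance the mean load, they match up to a constant for every fixed $h\geq2$.
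\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the critical traffic in a time-sensitive network consists of flows that send one packet per period. The buffer and the delay budget needed at a link are determined by the burstiness of the aggregate of the flows that cross it~\cite{LT}. For $n$ identical flows, this burstiness is $n$ packets when the phases coincide. Tabatabaee, Bouillard and Le Boudec~\cite{TBL} showed that with independent, uniform phases it is $O(\sqrt{n\log n})$ packets with high probability, over the whole lifetime of the network.

In this paper, we study the other end of the range: how small is the burstiness for the \emph{best} phases? On a single link, evenly spaced phases give one packet. In a network, however, a flow belongs to several aggregates and joins them after different delays, and phases that are evenly spaced on one link may cluster on the next. Independent phases do not have this problem, since they remain independent and uniform in every aggregate and after any fixed delays. It is therefore not clear how much of the single-link gain can be kept on all links at once.

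We consider flows with a common period, arbitrary routes and arbitrary fixed delays. Let $h$ bound the number of links per flow and $n$ the number of flows per link. We obtain three results.
\begin{enumerate}
\item For $h\leq2$ and equal packet sizes, there are phases that give a burstiness of at most six packets on every link (Theorem~\ref{thm:two}).
\item For any $h$ and any packet sizes, one can compute phases that give $O(h\log n)$ packets of maximum size on every link. If the token rate is $1+\eps$ times the mean rate, the burst is $O(h\log(h/\eps))$ such packets, for any number of flows (Theorem~\ref{thm:upper}).
\item For $h=3$, the best burstiness is unbounded. It can be as large as $(\frac12-o(1))\ln n/\ln\ln n$ packets, even with equal packet sizes. This happens when traffic splits over parallel links and merges again, and also in a network whose links all have the same load (Theorem~\ref{thm:lower}).
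\end{enumerate}
For equal packet sizes, a bound independent of $n$ thus exists exactly when $h\leq2$, and the worst case is $(\log n)^{1+o(1)}$ for every fixed $h\geq3$. We do not close the remaining factor $\log\log n$. It disappears when phases are confined to windows that balance the mean load: the worst case is then $\Theta(\log n)$ for every fixed $h\geq2$ (Corollary~\ref{cor:order}).

Section~\ref{sec:model} gives the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:two} treats two links per flow and Section~\ref{sec:general} the general case. Section~\ref{sec:num} evaluates the bounds on examples.

\section{Assumptions and Problem Statement}\label{sec:model}

We write $\osc g=\sup g-\inf g$ for a bounded function $g$.

\paragraph{Assumptions.}
There are finitely many flows and links. All flows have the same period, which we take as the unit of time. Flow $f$ has a packet size $\ell_f>0$, a phase $\phi_f$ and a route $P_f$, which is a set of at most $h$ links. Its packets arrive at link $e\in P_f$ at the times
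\[
\phi_f+d_{f,e}+k,\qquad k\in\mathbb Z,
\]
where the delays $d_{f,e}$ are given real numbers. The set $F_e$ of flows that cross $e$ has $n_e$ elements, with $1\leq n_e\leq n$. The mean rate of link $e$ is $r_e=\sum_{f\in F_e}\ell_f$ and its largest packet size is $\lmax_e$.

\paragraph{Problem Statement.}
Let $A_e(s,t]$ be the amount of data that arrives at link $e$ during $(s,t]$. For $\eps\geq0$, the smallest burst of a token-bucket arrival curve with rate $(1+\eps)r_e$ is
\[
B_e^{\eps}=\sup_{s\leq t}\big\{A_e(s,t]-(1+\eps)r_e(t-s)\big\}.
\]
This is also the largest backlog at a server of that rate. The burstiness of link $e$ is $B_e=B_e^0$, which is the quantity studied in~\cite{TBL}. We look for phases that make it small on all links simultaneously.

Adding one uniform random number to all phases changes no $B_e$ and makes each phase uniform modulo $1$. Hence our problem also asks for the least bursty joint distribution of uniform phases.

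We use the following representation throughout. Let $\psi(t)=\frac12-(t-\lfloor t\rfloor)$ and
\[
X_e(t)=\sum_{f\in F_e}\ell_f\,\psi(t-\phi_f-d_{f,e}).
\]
The function $X_e$ is right-continuous, has slope $-r_e$, and jumps by the size of each arriving packet. Therefore
\begin{equation}\label{eq:increment}
X_e(t)-X_e(s)=A_e(s,t]-r_e(t-s),\qquad s\leq t.
\end{equation}
As $X_e$ has period $1$, any two of its values are taken, in either order, at times at most $1$ apart. It follows that
\begin{equation}\label{eq:osc}
B_e=\osc X_e\leq r_e,\qquad B_e-\eps r_e\leq B_e^\eps\leq B_e.
\end{equation}

\section{Background and Related Works}\label{sec:related}

With unit packets and independent uniform phases, $B_e/n_e$ is Kuiper's statistic~\cite{Kuiper}, so $B_e$ is typically of order $\sqrt{n_e}$. No refinement of the probabilistic analysis of~\cite{TBL} can go below this order.

Known phases are exploited in network calculus in~\cite{DB}, and heuristics for planning injection times are proposed in~\cite{ITP}. Guiraud and Strozecki~\cite{GS} study collision-free phases for periodic messages that all cross the same two contention points. For that topology, Hall's theorem on abelian groups~\cite{Hall} gives a burstiness of one packet at both points, provided that the delays between the points are multiples of $1/n$ and have an integer sum. Theorem~\ref{thm:two} allows any number of links, any loads and any delays. Constant queue sizes on long routes are obtained in~\cite{LMR,AFHLZ}, where the schedule also decides how long packets wait inside the network and leaves a constant fraction of the capacity unused. Here the delays are imposed and links may be fully loaded.

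Our problem is one of discrepancy theory. If link $k$ carries flows $1,\ldots,k$ for each $k\leq n$, with zero delays, it is the classical problem of distributing a sequence on the circle. Its optimum is of order $\log n$, the lower bound being due to Schmidt~\cite{Schmidt}. That example has routes of length up to $n$. Our lower bound uses nested intervals, a classical device in this area, but needs only three links per flow.

The closest analogue of our results concerns signs that balance all prefixes of several permutations. Two permutations can be balanced within a constant by pairing consecutive elements~\cite{Spencer}. For three permutations, order $\log n$ is achievable~\cite{Bohus} and can be necessary~\cite{NNN}. This lower bound does not transfer to our problem, because whoever chooses the phases also chooses the order of the packets.

For the upper bounds we borrow several ideas. Theorem~\ref{thm:two} combines the pairing argument with a halving step in the spirit of Chobanyan's reduction of rearrangements to signs~\cite{Chobanyan}. To accommodate delays, our step passes to a different network, in which all delays are doubled. Theorem~\ref{thm:upper} uses the iterated rounding of Beck and Fiala~\cite{BF} with blocks that are repeatedly coarsened, as in~\cite{Bohus} and in the scheduling algorithm of Bansal and Kulkarni~\cite{BK}. We coarsen each link and each time frame separately, which removes the dependence on the size of the network and, when $\eps>0$, on $n$.

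\section{Two-Link Routes}\label{sec:two}

In this section, we assume
\begin{itemize}
\item[{\bf (T)}] All packets have the same size $\ell$, and $|P_f|\leq2$ for every flow $f$.
\end{itemize}
Let $\chi$ be the square wave of period $1$ that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Checking each half of the period shows that
\begin{equation}\label{eq:halving}
\psi(t)=\tfrac12\psi(2t)+\tfrac14\chi(t),\qquad \chi(t-\tfrac12)=-\chi(t).
\end{equation}
Delaying a flow by half a period thus leaves the term $\psi(2t)$ unchanged and reverses the sign of the square wave. We first show that these signs can be balanced on all links.

\begin{lemma}\label{lem:signs}
Assume that $|P_f|\leq2$ for all $f$, and let $y_{f,e}$, $e\in P_f$, be real numbers. There are signs $\sigma_f\in\{-1,1\}$ such that, for all $e$ and $t$,
\begin{equation}\label{eq:signs}
\Big|\sum_{f\in F_e}\sigma_f\,\chi(t-y_{f,e})\Big|\leq6.
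\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Partial sums.} By~\eqref{eq:halving}, it suffices to consider $t\in[0,\frac12)$, and we can write $\chi(t-y_{f,e})=a_{f,e}\,\chi(t-z_{f,e})$ with $z_{f,e}\in[0,\frac12)$ and $a_{f,e}\in\{-1,1\}$. Here $\chi(t-z_{f,e})$ is $1$ if $z_{f,e}\leq t$ and $-1$ otherwise.

List the flows of $F_e$ by increasing $z_{f,e}$, breaking ties arbitrarily. Call $\sigma_fa_{f,e}$ the value of $f$ in this list, and let $S_i$ be the sum of the first $i$ values. The sum in~\eqref{eq:signs} equals $2S_i-S_{n_e}$ for some $i\in\{0,\ldots,n_e\}$.

\textbf{Step 2: Pairing.} In each list, pair the first flow with the second, the third with the fourth, and so on. The last flow is left over when $n_e$ is odd. Form the multigraph whose vertices are the flows and whose edges are the pairs of all lists. It has no loops and its degrees are at most $2$, so its components are paths, possibly of one vertex, and cycles, possibly of length two.

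A pair is \emph{balanced} if its two values are opposite. This condition prescribes the product of the two signs. Mark one edge in each cycle. Each component then has exactly two signings that balance all its unmarked pairs, and they are opposite to each other. Call a marked pair \emph{defective} if these signings leave it unbalanced. Its values sum to $2$ under one signing and to $-2$ under the other.

\textbf{Step 3: Defective pairs.} In each component without a defective pair, take either of the two signings. This fixes the signs of all left-over flows, since they have degree at most $1$ and lie on paths. Let $\kappa_e$ be the value of the left-over flow of link $e$ if there is one, and $\kappa_e=1$ otherwise.

Each remaining component contains exactly one defective pair, and this pair belongs to one list. We can therefore sign these components so that, in every list $e$, the sums of the successive defective pairs are $2\kappa_e,-2\kappa_e,2\kappa_e,\ldots$

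Then $\kappa_eS_i\in\{0,2\}$ for even $i$, and so $-1\leq\kappa_eS_i\leq3$ for all $i$. By the choice of $\kappa_e$, we also have $0\leq\kappa_eS_{n_e}\leq3$. Hence $-5\leq\kappa_e(2S_i-S_{n_e})\leq6$. \qed
\end{proof}

\begin{theorem}[Two links per flow]\label{thm:two}
Assume model {\bf (T)}. For any delays, there are phases such that $B_e\leq6\ell$ for every link $e$.
\end{theorem}

\begin{proof}
We may take $\ell=1$. Consider the network with the same routes and with delays $2d_{f,e}$. Let $\phi'_f$ be any phases for it, and let $X'_e$ and $B'_e$ be the corresponding quantities. Apply Lemma~\ref{lem:signs} to $y_{f,e}=\phi'_f/2+d_{f,e}$, and in the original network set
\[
\phi_f=\frac{\phi'_f}{2}+\frac{1-\sigma_f}{4}.
\]
Then $2(\phi_f+d_{f,e})\equiv\phi'_f+2d_{f,e}$ modulo $1$, and $\chi(t-\phi_f-d_{f,e})=\sigma_f\chi(t-y_{f,e})$. By~\eqref{eq:halving},
\[
X_e(t)=\tfrac12X'_e(2t)+\tfrac14\sum_{f\in F_e}\sigma_f\,\chi(t-y_{f,e}).
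\]
With~\eqref{eq:osc} and~\eqref{eq:signs}, this gives $B_e\leq\frac12B'_e+3$ for every $e$.

Now start from the network with delays $2^kd_{f,e}$ and arbitrary phases, in which link $e$ has burstiness at most $n_e$. After $k$ such steps, we have phases for the original network with
\begin{equation}\label{eq:steps}
B_e\leq6+2^{-k}n_e\qquad\text{for every }e.
\end{equation}
Moving each phase by at most $\eta$ changes $B_e$ by at most $2\eta r_e$. So $\max_eB_e$ is a continuous, periodic function of the phases and attains its minimum. Since $k$ is arbitrary in~\eqref{eq:steps}, this minimum is at most $6$. \qed
\end{proof}

\noindent{\bf Remarks.} 1. By~\eqref{eq:steps}, the bound $(6+\eta)\ell$, for $0<\eta\leq1$, is reached after $\lceil\log_2(n/\eta)\rceil$ steps. A step sorts the flows of each link once and otherwise takes linear time.

\noindent 2. Burstiness is subadditive. If flows with at most two links fall into groups, each with its own period and packet size $\ell_i$, we can treat the groups separately. This gives $B_e\leq6\sum_i\ell_i$, where the sum is over the groups present on $e$.

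\section{General Case}\label{sec:general}

We now allow any route length and any packet sizes. We also allow constraints on the phases, such as those caused by release times and deadlines:
\begin{itemize}
\item[{\bf (W)}] The phase of flow $f$ must lie in a window $W_f$, which is a half-open interval of length in $(0,1]$. The windows are \emph{balanced}: if each $\phi_f$ is uniform on $W_f$, then $\mathbb E\,A_e(s,t]=r_e(t-s)$ for all $e$ and all $s\leq t$.
\end{itemize}
Unconstrained phases are the special case $W_f=[0,1)$.

\subsection{Upper Bound}

We start from uniform phases and round them with the following lemma. Let $V$ be a finite set of variables, partitioned into groups. An \emph{assignment} is a vector $x\in[0,1]^V$ whose sum over each group is $1$. A \emph{list} is a sequence of distinct variables, each with a weight $w_v\in[0,1]$ that may depend on the list. The \emph{mass} of a part of a list is the sum of $w_vx_v$ over that part.

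\begin{lemma}\label{lem:round}
Consider an assignment and finitely many lists, with each variable in at most $h$ lists. Suppose that each list $L$ is cut into $2^{k_L}$ consecutive blocks, possibly empty, of mass at most $1$ each. Then the assignment can be replaced by one in $\{0,1\}^V$ so that, in every list $L$,
\begin{enumerate}
\item the mass of each prefix and of each suffix changes by at most $1+2h(k_L+1)$;
\item the total mass changes by at most $2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a variable \emph{floating} if $0<x_v<1$. Only floating variables will be modified. Let $s_L$ be the current number of floating variables in $L$, and $b_L$ its current number of blocks, initially $2^{k_L}$. While floating variables remain, perform one of the following operations.

\textbf{Coarsening.} Suppose that some list has $b_L\geq1$ and $s_L\leq2hb_L$. If $b_L\geq2$, cut it anew into $b_L/2$ consecutive blocks with at most $4h$ floating variables each. If $b_L=1$, set $b_L=0$; this list has no blocks from now on.

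\textbf{Moving.} Otherwise, let $s>0$ be the total number of floating variables. Every list with $b_L\geq1$ has $b_L<s_L/(2h)$, and $\sum_Ls_L\leq hs$. So there are fewer than $s/2$ blocks in all. A group that contains a floating variable contains at least two, so there are at most $s/2$ such groups. Preserving all group sums and all block masses therefore imposes fewer than $s$ homogeneous linear equations on a change of the floating variables. Move along a nonzero solution until some floating variable reaches $0$ or $1$.

Each operation decreases some $b_L$ or the number of floating variables. The process thus ends with an assignment in $\{0,1\}^V$.

Fix a prefix of a list $L$, and divide the process into stages according to the value of $b_L$. In a stage with $b_L\geq1$, the prefix consists of whole blocks, whose masses are constant, and of the left part of one block.

In the first stage, the mass of this part stays in $[0,1]$, so it changes by at most $1$. In each of the at most $k_L$ later stages with $b_L\geq1$, the left and right parts of the block change by opposite amounts. One of these parts has at most $2h$ floating variables at the start of the stage, so the change is at most $2h$. In the stage $b_L=0$, the whole list has at most $2h$ floating variables, and the change is again at most $2h$.

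This proves item 1 for prefixes, and suffixes are symmetric. Item 2 holds because the total mass changes only in the stage $b_L=0$. \qed
\end{proof}

\begin{theorem}[Arbitrary routes and packet sizes]\label{thm:upper}
Assume model {\bf (W)}. For each link $e$, fix $\eps_e\in[0,1]$ and set $M_e=\min\{r_e/\lmax_e,\;4h/\eps_e\}$, with $4h/0=\infty$. For any delays, there are phases $\phi_f\in W_f$ such that, for every link $e$,
\begin{equation}\label{eq:upper}
B_e^{\eps_e}\leq\big(4h\lceil\log_2M_e\rceil+4h+4\big)\,\lmax_e.
\end{equation}
They can be computed deterministically with polynomially many arithmetic operations.
\end{theorem}

Note that $M_e\leq n_e$. Apart from $h$, the bound depends only on the link itself.

\begin{proof}
\textbf{Step 1: Discretization.} For each link, set
\[
m_e=r_e/\lmax_e,\qquad k_e=\lceil\log_2M_e\rceil,\qquad q_e=\lceil m_e/2^{k_e}\rceil.
\]
Divide the period of link $e$ into $q_e$ equal \emph{frames}, and each frame into $2^{k_e}$ equal \emph{cells}, all open on the left and closed on the right. Arrival times are read modulo $1$.

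For a flow $f$, put two phases of $W_f$ in the same class if they make its packet arrive in the same cell on every link of $P_f$. For each class, create a variable $v$, pick a phase $\phi_v$ in the class, and let $x_v$ be the probability of the class under the uniform distribution on $W_f$. The variables of $f$ form one group, so $x$ is an assignment.

For each frame of each link $e$, form a list. It contains the variables $v$ of the flows $f\in F_e$ for which $\phi_v+d_{f,e}$ lies in the frame. They are sorted by this arrival time and have weights $\ell_f/\lmax_e$. Each variable is in at most $h$ lists. The cells cut each list into $2^{k_e}$ blocks. Since the windows are balanced, each block has mass exactly $m_e/(q_e2^{k_e})\leq1$, which is $m_e$ times the length of a cell. Consequently, the mass in any initial or final segment $I$ of a frame is within $1$ of $m_e|I|$.

\textbf{Step 2: Rounding.} Apply Lemma~\ref{lem:round}, and give each flow the phase $\phi_v$ of its variable that equals $1$. The mass in an interval $I$ is now $A_e(I)/\lmax_e$. It differs from $m_e|I|$ by at most
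\[
E_e=2+2h(k_e+1)
\]
if $I$ is an initial or final segment of a frame, and by at most $2h$ if $I$ is a whole frame.

An interval $(s,t]$ inside one frame is a difference of two initial segments. Any other interval consists of a final segment, at most $q_e(t-s)$ whole frames, and an initial segment.

If $q_e=1$, a whole frame contains one packet of each flow and contributes no error. If $q_e\geq2$, then $m_e>2^{k_e}\geq M_e$. Hence $M_e=4h/\eps_e$ and $q_e\leq2m_e/2^{k_e}\leq\eps_em_e/(2h)$, so the whole frames contribute an error of at most $\eps_em_e(t-s)$. In all cases,
\[
A_e(s,t]/\lmax_e\leq(1+\eps_e)\,m_e(t-s)+2E_e,
\]
which is~\eqref{eq:upper}.

Finally, link $e$ has $q_e2^{k_e}\leq3m_e\leq3n$ cells. A flow therefore has $O(hn)$ variables, and the process of Lemma~\ref{lem:round} solves polynomially many linear systems of polynomial size. \qed
\end{proof}

\noindent{\bf Remark.} Fixed delays can be enforced by holding each packet, after each hop, until the delay budget of that hop has elapsed~\cite{VZF}. The budget must cover the queuing delay, which depends on the burstiness. This is not circular, because the bounds of Theorems~\ref{thm:two} and~\ref{thm:upper} do not depend on the delays. One first sets the budgets from these bounds and then computes the phases.

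\subsection{Lower Bound}

All packets now have size $1$. For a set $G$ of flows, write $X_G(t)=\sum_{f\in G}\psi(t-\phi_f)$.

The obstruction is the number of packets in flight between two links that carry the same flows. If both links have small burstiness, this number is nearly constant. The next proposition shows that it cannot be nearly constant when several groups of flows, at well-separated rates, are each spread evenly in time.

\begin{proposition}\label{prop:flight}
Let $Q\geq8$ be an integer. For $j=1,\ldots,J$, let $G_j$ be a set of $Q^{j-1}$ flows and let $\delta_j=1/(4Q^{j-1})$. If $\osc X_{G_j}\leq Q/4-1$ for every $j$, then
\begin{equation}\label{eq:Y}
Y(t)=\sum_{j=1}^J\big(X_{G_j}(t)-X_{G_j}(t-\delta_j)\big)
\end{equation}
satisfies $\osc Y\geq J$.
\end{proposition}

\begin{proof}
Flow $f$ sends at the times $\phi_f+\mathbb Z$. Let $N_j(t)$ be the number of packets sent by $G_j$ during $(t-\delta_j,t]$. By~\eqref{eq:increment}, $Y=\sum_jN_j-J/4$. Also by~\eqref{eq:increment}, the number of packets sent by $G_j$ during $(a,a+u\delta_j]$ is within $Q/4-1$ of $u/4$, for all $a$ and all $u\geq0$.

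We claim that every interval $[a,a+Q\delta_j)$ contains an interval $[c,c+\delta_j)$ on which $N_j\geq1$, and another one on which $N_j=0$.

For the first, $G_j$ sends at least $(Q-1)/4-(Q/4-1)>0$ packets during $(a,a+(Q-1)\delta_j]$. If $y$ is one of the sending times, then $N_j\geq1$ on $[y,y+\delta_j)$.

For the second, $G_j$ sends at most $Q/2-1$ packets during $(a,a+Q\delta_j]$. The sending times cut this interval into at most $Q/2$ pieces. It therefore contains an open interval $(y,y+2\delta_j)$ without any sending time, and $N_j=0$ on $[y+\delta_j,y+2\delta_j)$. This proves the claim.

Since $\delta_j=Q\delta_{j+1}$, we can apply the claim for $j=1,\ldots,J$ in turn, each time inside the interval just found. Always taking the first kind of interval gives a time at which $\sum_jN_j\geq J$. Always taking the second gives a time at which $\sum_jN_j=0$. \qed
\end{proof}

\begin{theorem}[Three links per flow]\label{thm:lower}
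Let $J\geq2$ be an integer. In each of the following cases, there is a network with unit packets and at most three links per flow in which every choice of phases gives $\max_eB_e\geq J/2$.
\begin{enumerate}
\item The network consists of an ingress link, $J$ parallel links and an egress link, and has at most $(2J+4)^J$ flows in total.
\item Every link carries exactly $n$ flows, where $n$ is any prescribed power of two with $n\geq(24J+8)^J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both networks contain disjoint groups $G_1,\ldots,G_J$ as in Proposition~\ref{prop:flight}, and two links called $\mathrm{in}$ and $\mathrm{out}$. The flows of $G_j$ reach $\mathrm{in}$ with delay $0$ and $\mathrm{out}$ with delay $\delta_j$. Any other flow crosses both of these links or neither, and all other delays are $0$. Then $X_{\mathrm{in}}-X_{\mathrm{out}}$ is the function $Y$ of~\eqref{eq:Y}. By~\eqref{eq:osc} and Proposition~\ref{prop:flight},
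\begin{equation}\label{eq:tradeoff}
\max_j\osc X_{G_j}\leq Q/4-1\quad\Longrightarrow\quad B_{\mathrm{in}}+B_{\mathrm{out}}\geq J.
\end{equation}

\textbf{Item 1.} Take $Q=2J+4$, and route $G_j$ over the $j$-th parallel link, whose burstiness is then $\osc X_{G_j}$. There are $\sum_jQ^{j-1}\leq Q^J$ flows. Either some parallel link has burstiness above $Q/4-1=J/2$, or~\eqref{eq:tradeoff} applies and one of $B_{\mathrm{in}}$, $B_{\mathrm{out}}$ is at least $J/2$.

\textbf{Item 2.} Write $n=2^p$, and let $Q$ be the smallest power of two with $Q\geq12J+4$. Then $Q^J\leq n$. Add flows that cross only $\mathrm{in}$ and $\mathrm{out}$ until these two links carry $n$ flows each.

We replace the parallel links by a construction that uses only links with $n$ flows. To \emph{compare} two disjoint sets $U$ and $V$ of flows, with $|U|=|V|\leq n$, create two new links. Route $U$ over the first, $V$ over the second, and $n-|U|$ new flows over both. Now create
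\begin{itemize}
\item a set $T_0$ of $n$ new flows, and a link that carries exactly $T_0$;
\item for $i=1,\ldots,p$, two sets $T_i$ and $T_i'$ of $n/2^i$ new flows each, a comparison of $T_{i-1}$ with $T_i\cup T_i'$, and a comparison of $T_i$ with $T_i'$;
\item for each $j$, a comparison of $G_j$ with the set $T'_i$ of the same size.
\end{itemize}
The sizes of the $G_j$ are distinct powers of two smaller than $n$. So the last step is possible and uses each $T'_i$ at most once. Every link carries $n$ flows. A flow of $T_i$ or $T_i'$, $i\geq1$, takes part in at most three comparisons, a flow of $G_j$ crosses three links, and every other flow crosses two.

Suppose that $B_e\leq C$ for every link, with $C<J/2$. Subtracting the functions $X_e$ of the two links of a comparison gives $\osc(X_U-X_V)\leq2C$. We also have $\osc X_{T_0}\leq C$ and
\[
2X_{T_i}=X_{T_{i-1}}+\big(X_{T_i\cup T'_i}-X_{T_{i-1}}\big)+\big(X_{T_i}-X_{T'_i}\big).
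\]
The same identity holds with $T_i$ and $T_i'$ exchanged. By induction, $\osc X_{T_i}$ and $\osc X_{T'_i}$ are at most $(4C+2C+2C)/2=4C$. Hence
\[
\osc X_{G_j}\leq6C<3J\leq Q/4-1\qquad\text{for all }j,
\]
and~\eqref{eq:tradeoff} gives $2C\geq J$, a contradiction. \qed
\end{proof}

\noindent{\bf Remarks.} 1. In the network of item 1, spacing each group evenly, with no regard for the other groups, gives a burstiness of at most $J$. Coordinating the routes thus gains at most a factor of two there.

\noindent 2. The obstruction comes from the unequal delays. If the $J$ parallel links had the same delay, the egress would see a shifted copy of the ingress traffic. It could then be ignored, and Theorem~\ref{thm:two} would give six packets on all links.

\medskip
We can now state the worst case. Let $b(h,n,\eps)$ be the supremum of $\inf_\phi\max_eB_e^\eps$ over all networks with unit packets, at most $h$ links per flow and at most $n$ flows per link. Let $b_W(h,n,\eps)$ be the corresponding supremum over networks and balanced windows, with the phases restricted to the windows.

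\begin{corollary}[Worst case over networks]\label{cor:order}
Let $\eps\in[0,1]$ and $M=\min\{n,1/\eps\}$. If $h\leq2$, then $b(h,n,\eps)\leq6$. For fixed $h$ and $M\to\infty$,
\begin{align*}
\Big(\frac12-o(1)\Big)\frac{\ln M}{\ln\ln M}&\leq b(h,n,\eps)\leq(4h+o(1))\log_2M&&\text{if }h\geq3,\\
\Big(\frac12-o(1)\Big)\log_{12}M&\leq b_W(h,n,\eps)\leq(4h+o(1))\log_2M&&\text{if }h\geq2.
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:two} and~\ref{thm:upper}, since $M_e\leq4hM$. For the lower bounds we use networks with at most $M$ flows, in which $B_e^\eps\geq B_e-1$ by~\eqref{eq:osc}.

For $b$, apply item 1 of Theorem~\ref{thm:lower} with the largest $J$ such that $(2J+4)^J\leq M$. This $J$ is $(1+o(1))\ln M/\ln\ln M$.

For $b_W$, take $Q=12$ and $J=\lfloor\log_{12}M\rfloor$, and keep only the groups $G_j$ and the two links $\mathrm{in}$ and $\mathrm{out}$. Give the $i$-th flow of $G_j$ the window $[(i-1)/|G_j|,\,i/|G_j|)$. These windows are balanced. An interval of length $u$ meets at most $|G_j|u+2$ windows of $G_j$, counting their periodic repetitions. So $\osc X_{G_j}\leq2=Q/4-1$ for all admissible phases, and~\eqref{eq:tradeoff} gives $\max_eB_e\geq J/2$. \qed
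\end{proof}

\section{Numerical Evaluation}\label{sec:num}

Table~\ref{tab:num} evaluates the closed-form bounds for a link with $n$ identical flows, at the mean rate. The first row is the bound of~\cite[Corollary~1]{TBL} for independent phases, with violation probability $10^{-7}$ for that link. The other rows hold with certainty and on all links at once, but require control of the phases and knowledge of the delays.

\begin{table}[ht]
\centering
\caption{Upper bounds on the burstiness, in packets.}\label{tab:num}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lrrrr}
\hline
Flows per link & $250$ & $3000$ & $10^4$ & $10^6$\\
\hline
Independent phases~\cite{TBL} & 53 & 192 & 357 & 3870\\
Chosen phases, $h=2$ (Theorem~\ref{thm:two}) & 6 & 6 & 6 & 6\\
Chosen phases, $h=3$ (Theorem~\ref{thm:upper}) & 112 & 160 & 184 & 256\\
\hline
\end{tabular}
\end{table}

With two links per flow, the gain is large at all these sizes. With three, the constants of Theorem~\ref{thm:upper}, which we did not optimize, make it the better bound only from a few thousand flows per link. For $h=3$ and $\eps=0.1$, it gives a burst of at most $100$ packets for any number of flows.

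\section{Conclusion}\label{sec:conclusion}

For flows with a common period, fixed delays and routes of bounded length, choosing the phases reduces the burstiness from order $\sqrt n$ to $O(\log n)$ on all links at once. With equal packet sizes, a constant is achievable when routes have at most two links, and is not achievable in general when they have three.

Two questions remain open. The first is the exact order for unconstrained phases and fixed $h\geq3$, which lies between $\log n/\log\log n$ and $\log n$. The second is whether Theorem~\ref{thm:two} extends to arbitrary packet sizes, with a constant multiple of the largest size.

\end{document}
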